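# The Exact Cost of Simulating GNNs by Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of standard message passing on a transformed graph are needed to simulate a graph neural network (GNN). Jogl, Thiessen and Gärtner showed that one round per layer suffices for augmented message passing and that two suffice for two of its extensions. We treat arbitrary nestings of pairwise and non-pairwise aggregations. Each such rule has a *weight* $w$, a *depth* $d$ and an *offset* $\delta\in\{0,1\}$. We simulate $t$ layers in $wt$ rounds on a graph of linear size, and in $dt+\delta$ rounds on a graph of at most quadratic size. Both counts are exactly optimal for every rule that discards no information, the second even against graphs of size $2^{N^{\varepsilon}}$ on inputs of size $N$. At bounded degree, a linear-time transformation simulates any constant number of layers per round. Finally, we give a linear-time layer whose simulation needs exponential size, however many rounds are allowed. This settles a question left open by Jogl et al.

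## 1 Introduction

We study the cost of replacing a non-standard GNN by a message passing neural network (MPNN) that runs on a transformed graph. Jogl et al. [2023] formalized this replacement as *simulation*. Its *simulation factor* is the number of MPNN rounds spent on each layer of the GNN. Their main theorem gives factor 1 for *augmented message passing* (AMP). For two nested aggregations, and for an aggregation over tuples, they obtain factor 2 and rule out factor 1.

Three questions remain. What is the best factor for a general update rule? Does a lower bound for one layer accumulate over many layers, or can the layers overlap? Is there a GNN for which every simulation is much more expensive than the GNN itself? Jogl et al. leave the last question open at the end of their Section 5. We answer all three.

**Related Work.** Simulation appears in the implementation of higher-order GNNs [Morris et al., 2019] and was advocated as a general principle by Veličković [2022]. Apart from Jogl et al., the closest work is that of Baris [2026]. It realizes $T$ layers of bounded-degree message passing between cells in $2T$ rounds on the Hasse graph, and shows that one round on that graph cannot simulate a layer. We know of no earlier result that excludes two or more rounds for all transformations.

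Our lower bounds use *supports*, a tool from choiceless computation and symmetric circuits [Blass et al., 1999, Anderson and Dawar, 2017]. Dawar et al. [2026] prove a depth hierarchy for matrix-symmetric algebraic circuits with a size gap of $n^{\Omega(\log n)}$. Our model has different symmetries and allows arbitrary functions of multisets, and our gap is $2^{N^{\varepsilon}}$. Pago [2026] uses blockwise supports for automorphism groups of trees, whereas we need one support for the whole tree. Theorem 5.4 applies two known methods to simulation: the weakness of supports of size two [Anderson and Dawar, 2017, Bhattacharyya, 2026], and the combination of supports with the graphs of Cai et al. [1992], as in Dawar and Wilsenach [2020].

**Our Approach.** For the upper bounds, we let auxiliary vertices communicate with each other directly. This extends the idea behind the correspondence of folklore $k$-WL with oblivious $(k+1)$-WL [Grohe, 2021]. We combine it with an enumeration of local orderings, as in relational pooling [Murphy et al., 2019, Chen et al., 2020]. For the lower bounds, we show that every vertex of a small transformed graph is tied to few input objects. We then hide information from all such vertices at once, using multisets with equal power sums.

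**Main Contributions.** For a structure of size $N$ and degree $\Delta$, we prove the following bounds for $t$ layers. In the last two rows, features are stored on objects.

| Size of the graph | Rounds | Optimal up to size | Theorems |
|---|---|---|---|
| $O(N)$ | $wt$ | $\varepsilon N^{3/2}$ | 3.3, 5.1 |
| $O(\Delta N)$ | $dt+\delta$ | $2^{N^{1/(5dt)}}$ | 4.1, 5.2 |
| $N\cdot 2^{O(\Delta^{k-1}\log\Delta)}$ | $1+\lceil (dt+\delta-1)/k\rceil$ | $2^{\varepsilon\Delta^{\varepsilon k}}$ | 4.1, 5.2 |

Theorems 3.5 and 5.2 of Jogl et al. are contained in the cases $w=1$ and $w=2$ of the first upper bound. We also simulate every local GNN at bounded degree (Proposition 4.2) and give two layers that cannot be weakly simulated (Theorem 5.4).

## 2 Background

We use the framework of Jogl et al. [2023]. A *relational structure* $X=(U,(\mathcal N_i)_{i\in I},F)$ has a finite set of objects $U$ and neighborhoods $\mathcal N_i(u)\subseteq U^{\ell_i}$. The function $F$ gives features to objects and, when $\ell_i=1$, to the edges $(x,u)$ with $x\in\mathcal N_i(u)$. The *skeleton* of $X$ is $X$ without $F$. Its *size* and *degree* are
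$$N=|U|+\sum_{u,i}\ell_i|\mathcal N_i(u)|,\qquad \Delta=\max\Big\{2,\ \max_u\sum_i\ell_i|\mathcal N_i(u)|\Big\}.$$

A *color update function* $\phi$ maps a structure and a coloring $c$ of its objects to a new coloring. We write $\phi^t(u)$ for the color of $u$ after $t$ *iterations*, starting from $c=F|_U$. Constants hidden in $O(\cdot)$ may depend on $\phi$.

Graphs are directed and carry vertex and edge features. We allow loops, since an object may be its own neighbor. An edge that is given several labels carries all of them. In one *round* of the Weisfeiler–Leman algorithm (WL), each edge delivers a *message*, consisting of its feature and the color of its source. Each vertex appends the multiset of incoming messages to its color. WL captures the expressivity of MPNNs [Xu et al., 2019, Morris et al., 2019].

**Definition 2.1 (Encoding).** A *structure-to-graph encoding* first builds a labeled graph with vertex set $V\supseteq U$ from the skeleton alone. This step is equivariant: every automorphism of the skeleton extends to an automorphism of the graph. The encoding then appends each feature of $X$ to the label of the same vertex or edge, if present. Other vertices and edges receive no input features.

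A vertex *knows* a quantity after $r$ rounds if the quantity is a function of its WL color, with the same function for all structures. Knowledge persists in later rounds.

**Definition 2.2 (Simulation).** Under an encoding, *$r$ rounds simulate $t$ iterations* if every object $u$ knows $\phi^t(u)$ after $r$ rounds. We say that $\phi$ is *weakly simulated with factor $\zeta$* if $\zeta t$ rounds simulate $t$ iterations for all $t$, and the encoding takes at most a constant times the time of one iteration. *Strong simulation* is the case $\zeta=1$.

As in the runtime analysis of Jogl et al., we compare running times instance by instance. An iteration of message passing costs $\Theta(N)$ plus the time to evaluate its constants. Our lower bounds constrain only the size of the graph.

## 3 Weak Simulation of Nested Message Passing

A *constant* is a value that is determined by the skeleton and invariant under isomorphisms, such as a subgraph count.

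**Definition 3.1 (Nested Message Passing).** A color update function is *nested message passing* (NMP) if it is given by a term built from the following rules.

- **(N1)** An *atom*: $\phi(u)$ is $c_u$, $F(u)$ or a constant of $u$.
- **(N2)** A *function*: $\phi(u)=f(\phi_1(u),\dots,\phi_m(u))$, where $m\ge1$ and all $\phi_j$ are NMP.
- **(N3)** An *aggregation*:
$$\phi(u)=\{\!\{(\lambda(u,\bar x),\psi_1(x_1),\dots,\psi_{\ell_i}(x_{\ell_i}))\mid \bar x\in\mathcal N_i(u)\}\!\},$$
where all $\psi_j$ are NMP. The label $\lambda$ may contain constants and, if $\ell_i=1$, the edge feature. The aggregation is *pairwise* if $\ell_i=1$.

A term is *injective* if it uses no constants, all its atoms are colors, and all its functions are injective. It is *lossless* if, in addition, every pairwise aggregation reads the edge feature.

**Definition 3.2 (Weight, Depth, Offset).** A *chain* is the sequence of aggregations enclosing an occurrence of an atom. A pairwise aggregation costs 1 and any other aggregation costs 2. The *weight* $w$ is the largest total cost of a chain. The *depth* $d$ is the largest length of a chain. The *offset* $\delta$ is 1 if some chain of length $d$ has a non-pairwise innermost aggregation, and 0 otherwise.

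We assume $d(\phi)\ge1$. Substituting $\phi$ for the color atoms expresses $\phi^t$ as a term in the initial coloring. Its chains are concatenations of at most $t$ chains of $\phi$. Hence, for $t\ge1$,
$$w(\phi^t)\le wt,\qquad d(\phi^t)+\delta(\phi^t)\le dt+\delta. \tag{1}$$
If $\phi$ is injective or lossless, then so is $\phi^t$, and its parameters are exactly $wt$, $dt$ and $\delta$.

**Theorem 3.3.** *NMP of weight $w$ can be weakly simulated with factor $w$, on a graph of size $O(N)$.*

*Proof.* Label each object with its constants. Consider each $\bar x\in\mathcal N_i(u)$. If $\ell_i=1$, add the edge $(x_1,u)$. Otherwise use the gadget of Jogl et al.: add a vertex $p$, edges $(x_j,p)$ labeled $j$, and the edge $(p,u)$. In both cases, label the edge into $u$ with $i$ and the constants of $(u,\bar x)$. This construction is equivariant and takes linear time once the constants are known.

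We claim that $u$ knows $\psi(u)$ after $w(\psi)$ rounds, for every subterm $\psi$ of $\phi^t$. This is clear for (N1) and is preserved by (N2). For (N3), suppose that all objects know their values of all $\psi_j$. A pairwise aggregation is then known one round later. Otherwise, each $p$ knows $(\psi_j(x_j))_j$ one round later, and $u$ knows the multiset after a further round. Now apply (1). ∎

None of our encodings depends on the functions in (N2), so these functions may differ between the layers of a GNN.

**Example.** AMP is NMP of weight 1, since data of $u$ can be moved out of a multiset with (N2). CW Networks [Bodnar et al., 2021] have $(w,d,\delta)=(2,1,1)$, and DSS-WL [Bevilacqua et al., 2022] has $(2,2,0)$. Both receive factor 2 above, but the next section treats them differently.

## 4 Fast Simulation

In this section, all features sit on objects. Edge features can be moved there when the structure is built: replace a neighbor $x$ by a pair $(x,y)$, where the new object $y$ carries the feature. This preserves $d$ and at worst sets $\delta=1$. Define
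$$T_k(t)=1+\left\lceil\frac{dt+\delta-1}{k}\right\rceil .$$

**Theorem 4.1.** *For every NMP and every $k\ge1$, there is an encoding under which $T_k(t)$ rounds simulate $t$ iterations for all $t\ge1$. Given the constants, it is computed in time $N\cdot2^{O(\Delta^{k-1}\log\Delta)}$. For $k=1$ it has $O(N)$ vertices and $O(\Delta N)$ edges, and it uses $dt+\delta$ rounds.*

*Proof sketch.* Each tuple gets one vertex for every ordering of its unfolding of depth $k-1$. These vertices read from each other directly. In each round they obtain one level of aggregation from their messages and compute $k-1$ more levels internally. The full proof is in Appendix A.1. ∎

Thus $t$ layers of non-pairwise message passing, including CW Networks, take $t+1$ rounds rather than $2t$. At bounded degree, AMP has a strong simulation that reaches iteration $t$ after only $1+\lceil (t-1)/k\rceil$ rounds, for any fixed $k$.

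At bounded degree, no assumption on the form of the rule is needed. A *step* leads from an object to an entry of one of its neighboring tuples. The *$\rho$-ball* of $u$ consists of the objects within $\rho$ steps, together with the neighborhoods of those within $\rho-1$ steps. We call $\phi$ *local* if, for some $\rho$, the new color of $u$ depends only on the isomorphism type of its rooted $\rho$-ball with colors and features.

**Proposition 4.2.** *Let $\phi$ be local and $k\ge1$. On structures of bounded degree, there is a linear-time encoding under which $1+\lceil t/k\rceil$ rounds simulate $t$ iterations. In particular, $\phi$ can be weakly simulated with factor 2.*

The proof is in Appendix A.2.

## 5 Limits of Simulation

The next two theorems match the upper bounds for each individual rule and each number of layers.

**Theorem 5.1.** *Let $\phi$ be lossless and $t\ge1$. There are $\varepsilon>0$ and skeletons of arbitrarily large size $N$ on which every encoding with at most $\varepsilon N^{3/2}$ vertices and edges needs at least $wt$ rounds to simulate $t$ iterations.*

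*Proof sketch.* The features hide perfect matchings between layers of $n$ objects. In a graph with fewer than $\binom n3$ vertices and edges, each edge is tied to at most two of these objects. Crossing a non-pairwise layer then takes two rounds. See Appendix B.2. ∎

**Theorem 5.2.** *Let $\phi$ be injective, $t\ge1$ and $q\ge2$. There is a skeleton of degree $\Delta=O(q^4\log^2q)$ and size $O(\Delta^{dt})$ with the following property. For every $k\ge1$, every encoding with fewer than $2^{q^k/10}$ vertices needs at least $T_k(t)$ rounds to simulate $t$ iterations, even without edge features.*

*Proof sketch.* The skeleton is a tree whose nodes have hidden integer types. The probability of seeing a given small pattern below a node is a polynomial in the type of that node. Equal power sums divide its degree by $q$ at each level. One round therefore advances by at most $k$ levels. See Appendix B.3. ∎

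**Corollary 5.3.**

1. *The optimal simulation factor of a lossless rule is exactly $w$. In particular, every positive integer is the optimal factor of some rule.*
2. *For an injective rule without edge features, $dt+\delta$ rounds are sufficient with $O(N^2)$ edges, and necessary even with $2^{N^{1/(5dt)}}$ vertices.*
3. *An injective rule can be strongly simulated if and only if it is AMP.*
4. *On the skeletons of Theorem 5.2, the best encoding of size at most $N^c$, for fixed $c>2$ and large $N$, uses $\Theta\big(1+dt/(1+\log_\Delta\log N)\big)$ rounds.*

*Proof.* Part 1 follows from Theorems 3.3 and 5.1. For part 2, take $k=1$ in Theorems 4.1 and 5.2, and note that $N^{1/(5dt)}<q/10$ for large $q$. For part 3, a term of weight 1 is a function of atoms and of pairwise aggregations of atoms, so it is AMP. Any other term has $d+\delta\ge2$, and Theorem 5.2 applies. For part 4, use Theorem 4.1 with $k=\max\{1,\lfloor\log_\Delta\sqrt{\log N}\rfloor\}$. Conversely, use Theorem 5.2 with the least $k$ such that $q^k>10c\log_2N$, and recall that $\log\Delta=O(\log q)$. ∎

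Outside NMP, weak simulation can fail for every factor. Our first example is the matrix product at the core of PPGN [Maron et al., 2019]. Its objects are $[n]\cup[n]^2$, with $\mathcal N_1((a,b))=\{a\}$ and $\mathcal N_2((a,b))=\{b\}$. The update gives $(a,b)$ the color $\sum_x c_{(a,x)}c_{(x,b)}$. It takes $O(n^{2.81})$ arithmetic operations [Strassen, 1969].

**Theorem 5.4.** *The following bounds hold for simulating one iteration in any number of rounds.*

1. *The matrix product needs at least $\binom n3$ vertices, for all large $n$ divisible by 3.*
2. *Some equivariant color update function on a family of bounded-degree structures runs in time $O(N)$ and needs $2^{\Omega(N)}$ vertices.*

*Neither function can be weakly simulated.*

*Proof sketch.* A smaller graph cannot tell triangles from a long cycle in the first case. In the second, it cannot detect the parity of a Cai–Fürer–Immerman graph stored in the features. See Appendix B.4. ∎

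## 6 Discussion and Conclusion

**Discussion.** Our lower bounds concern the colors of individual objects, deterministic equivariant encodings, and worst-case structures. A restricted domain, such as the image of one lifting map, may admit faster simulation. Three gaps remain. For non-pairwise message passing, we do not locate the transition from $2t$ to $t+1$ rounds between sizes $N^{3/2}$ and $N^2$. For chains that mix both kinds of aggregation, Theorem 5.1 uses edge features. For $k>1$, the doubly exponential size bounds agree only up to a constant factor in $k$.

**Implications.** The two constructions to which Jogl et al. assign factor 2 differ in cost. The delay caused by tuples can be paid once for the whole network, at the price of a factor $O(\Delta)$ in edges. The delay caused by nested multisets is paid in every layer when degrees are large, even on graphs of superpolynomial size. On bounded-degree structures, both delays can be removed, up to an additive constant, in linear time.

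**Conclusion.** For lossless nested message passing, the optimal number of rounds can be read off the update rule. It is $wt$ at linear size and $dt+\delta$ at polynomial size. General equivariant layers, even those computable in linear time, need not have an efficient simulation.

## References

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

N. Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. *arXiv:2611.34968*, 2026.

B. Bevilacqua et al. Equivariant subgraph aggregation networks. In *ICLR*, 2022.

D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. *arXiv:2612.30403*, 2026.

A. Blass, Y. Gurevich, and S. Shelah. Choiceless polynomial time. *Annals of Pure and Applied Logic*, 1999.

C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. In *NeurIPS*, 2021.

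P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *L'Enseignement Mathématique*, 1994.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Z. Chen, L. Chen, S. Villar, and J. Bruna. Can graph neural networks count substructures? In *NeurIPS*, 2020.

A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. In *ICALP*, 2020.

A. Dawar, P. Dwivedi, B. Pago, and T. Seppelt. Depth hierarchies for symmetric algebraic circuits. *arXiv:2611.23541*, 2026.

M. Grohe. The logic of graph neural networks. In *LICS*, 2021.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.

F. Jogl, M. Thiessen, and T. Gärtner. Expressivity-preserving GNN simulation. In *NeurIPS*, 2023.

H. Maron, H. Ben-Hamu, H. Serviansky, and Y. Lipman. Provably powerful graph networks. In *NeurIPS*, 2019.

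C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Relational pooling for graph representations. In *ICML*, 2019.

B. Pago. Optimal lower bounds for symmetric modular circuits. In *ICALP*, 2026. arXiv:2604.04760.

V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 1969.

P. Veličković. Message passing all the way up. *arXiv:2202.11097*, 2022.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

## A Proofs for Fast Simulation (Section 4)

### A.1 Several Levels per Round (Theorem 4.1)

**A universal rule.** Let $\mu^0(u)$ consist of $F(u)$ and the constants of $u$. Let $\lambda_i$ collect all constants that $\phi$ uses on $\mathcal N_i$. For $h\ge0$, define
$$\mu^{h+1}(u)=\Big(\mu^0(u),\ \big(\{\!\{(\lambda_i(u,\bar x),\mu^h(x_1),\dots,\mu^h(x_{\ell_i}))\mid\bar x\in\mathcal N_i(u)\}\!\}\big)_i\Big).$$
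Here $i$ ranges over the pairwise neighborhoods if $h=0$, and over all neighborhoods otherwise.

For $h\ge1$, the value $\mu^h(u)$ determines $\psi(u)$ for every subterm $\psi$ of $\phi^t$ with $d(\psi)+\delta(\psi)\le h$. Indeed, $\psi$ is a function of atoms and of aggregations that satisfy the same bound. If $h=1$, these aggregations are pairwise and contain no further aggregation. If $h\ge2$, their inner terms satisfy the bound $h-1$, and induction applies. By (1), it suffices to make every object $u$ know $\mu^{(r-1)k+1}(u)$ after $r\ge1$ rounds.

**The graph.** For each occurrence of a tuple $\bar x\in\mathcal N_i(u)$, its *unfolding* is the following forest. The roots stand for $x_1,\dots,x_{\ell_i}$. A node at depth less than $k-1$ that stands for $z$ has one group of children for each $j$ and each $\bar y\in\mathcal N_j(z)$. These children stand for the entries of $\bar y$.

A *frame* of the occurrence chooses a linear order of each $\mathcal N_j(z)$ at each such node. This gives every node an *address*, which lists the neighborhood indices, ranks and tuple positions along its path from the root.

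The vertices of the graph are the objects, labeled with their constants, and the frames. A frame is labeled with its set of addresses, the constants $\lambda_j$ of its groups, and the number of frames of its occurrence. An object has a single address, which stands for itself. For each address $\alpha$ of a vertex $v$, standing for $z$, add edges to $v$

1. from $z$, labeled $\alpha$, unless $v=z$;
2. from each $y\in\mathcal N_j(z)$ with $\ell_j=1$, labeled $(\alpha,j,\lambda_j(z,y))$;
3. from each frame of each occurrence $\bar y\in\mathcal N_j(z)$, labeled $(\alpha,j,\lambda_j(z,\bar y))$.

The labels also record which of the three rules was used. Since all frames are included, the construction is equivariant.

**Correctness.** We show that after $r\ge1$ rounds, every vertex knows $\mu^{(r-1)k+1}$ at each of its addresses. For $r=1$, edges of the first two kinds provide this.

Suppose that it holds for $r$. A frame can evaluate the recursion for $\mu$ along its unfolding, gaining one index per level. It therefore knows $\mu^{rk}$ at its roots. In the next round, edges of the third kind deliver $(\lambda_j(z,\bar y),\mu^{rk}(y_1),\dots,\mu^{rk}(y_{\ell_j}))$ once for each frame of $\bar y$. Weight each message by the reciprocal of the number of frames recorded in its source. This recovers the multiset over $\mathcal N_j(z)$, and hence $\mu^{rk+1}(z)$.

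**Size.** An unfolding has $O(\Delta^{k-1})$ nodes, so it has at most $B=\Delta^{O(\Delta^{k-1})}$ frames. Each address causes $O(\Delta B)$ edges, and there are at most $N$ occurrences. This gives the size and time bounds. For $k=1$, each occurrence has one frame with $\ell_i$ addresses, which gives $O(N)$ vertices and $O(\Delta N)$ edges. ∎

### A.2 Local Rules (Proposition 4.2)

For each object $u$ and each numbering of its $k\rho$-ball, create a vertex *belonging to $u$*. Label it with the numbered, rooted skeleton of the ball. Give it an edge to $u$. Give it edges labeled $j$ from the $j$-th object $z$ of the ball and from all vertices belonging to $z$. This is equivariant and takes constant time per object.

After $r\ge1$ rounds, the vertices belonging to $u$ know $\phi^s(u)$ for all $s\le rk$. Indeed, in round $r$ they learn $F$ and $\phi^{(r-1)k}$ on the whole numbered ball, by induction. By locality, this determines the next $k$ colors of $u$. The object $u$ knows these colors one round later. ∎

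## B Proofs for Limits of Simulation (Section 5)

### B.1 Averaging and Supports

Fix a skeleton, a group $\Gamma$ of its automorphisms, and the graph $(V,E)$ built by an encoding. An *input* is a feature assignment $F$. Let $f_v^r(F)$ be the color of $v$ after $r$ rounds, and let $m_e^r(F)$ be the message on $e$ in the next round. If $\tilde g$ extends $g\in\Gamma$, then
$$f_v^r(F\circ g)=f^r_{\tilde gv}(F),\qquad m_e^r(F\circ g)=m^r_{\tilde ge}(F).$$

Let $H_v$ consist of the $g\in\Gamma$ that have an extension fixing $v$, and define $H_e$ likewise. All extensions together form a group that maps onto $\Gamma$. The orbit–stabilizer theorem therefore gives $[\Gamma:H_v]\le|V|$ and $[\Gamma:H_e]\le|E|$. For $e=(v',v)$ we have $H_e\le H_v\cap H_{v'}$.

**Lemma B.1.** *Let $K\le H_v$, let $g$ be uniform in $K$, and suppose that $f_v^r(F)=f_v^r(F')$. If $m_e^r(F\circ g)$ and $m_e^r(F'\circ g)$ have the same distribution for every edge $e$ into $v$, then $f_v^{r+1}(F)=f_v^{r+1}(F')$.*

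*Proof.* Each $g\in K$ has an extension that permutes the edges into $v$. So $v$ receives the same multiset under $F$ and under $F\circ g$. The multiplicity of a message $a$ is therefore $\sum_e\Pr[m_e^r(F\circ g)=a]$, and the same holds for $F'$. ∎

**Lemma B.2.** *A subgroup $K\le\mathrm{Alt}(5)^s$ that contains none of the $s$ factors has index at least $2^s$.*

*Proof.* Let $K_j$ consist of the elements of $K$ that are trivial before coordinate $j$. Let $K'_j$ consist of those that are trivial after it. With $\pi_j$ the $j$-th projection,
$$|K|=\prod_j|\pi_j(K_j)|=\prod_j|\pi_j(K'_j)|.$$
The commutator subgroup $[K_j,K'_j]$ lies in the $j$-th factor. If both projections were onto, it would equal this factor, because $\mathrm{Alt}(5)$ is perfect. So one of the two projections is proper, and it has index at least 5. The squared index of $K$ is thus at least $5^s$. ∎

Write $\Gamma_{(S)}$ for the pointwise stabilizer of $S$. We call $S$ a *support* of $H\le\Gamma$ if $\Gamma_{(S)}\le H$.

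Consider a forest of identical trees with leaves on level 0. Each node $x$ on level $h\ge1$ has children $x1,\dots,xn_h$, where $n_h\ge10$. Let $W$ be the group of maps $g$ that fix the roots and satisfy
$$g(xj)=g(x)\sigma_x(j),\qquad \sigma_x\in\mathrm{Alt}(n_h).$$
Given a set $S$, a node is *free* if it lies outside $S$. We call $S$ *closed* if it contains the roots, is closed under ancestors, and for each node either none or at least half of its children are free. For such $S$, the group $W_{(S)}$ is obtained by letting each $\sigma_x$ be an arbitrary even permutation of the free children of $x$.

**Lemma B.3.** *Every $H\le W$ of index at most $M$ has a closed support with at most $10\log_2M$ nodes on each level below the roots.*

*Proof.* For five children of a node $x$, let their *block* be the copy of $\mathrm{Alt}(5)$ in which $\sigma_x$ permutes these children and all other $\sigma_y$ are trivial. Start with $S$ equal to the set of roots. While some block lies in $W_{(S)}$ but not in $H$, choose one on the lowest possible level. Add its five nodes and their ancestors to $S$.

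The chosen levels never decrease, because the set of candidates only shrinks. So the nodes of a later block are not proper descendants of earlier chosen nodes. They also lie outside the current $S$, so they are neither earlier chosen nodes nor their ancestors. Thus the $s$ chosen blocks move disjoint subtrees and generate $\mathrm{Alt}(5)^s$. The intersection of $H$ with this group has index at most $M$ in it and contains no factor. Lemma B.2 gives $s\le\log_2M$. Each level below the roots now has at most $5s$ nodes in $S$.

Let $a_x$ be the number of children of $x$ in $S$. Whenever these are more than half of the children of $x$, add the others. This adds at most $\sum_{a_x\ge1}(a_x-1)\le5s$ nodes and makes $S$ closed. Every node now has either no free children or at least five. Hence $W_{(S)}$ is generated by the blocks it contains, and all of these lie in $H$. ∎

**Lemma B.4.** *Let $\Gamma=\mathrm{Alt}(L_0)\times\dots\times\mathrm{Alt}(L_b)$, where $b$ is fixed and the disjoint sets $L_h$ have large size $n$. Every $H\le\Gamma$ of index less than $\binom n3$ has a support of size at most 2 that is contained in every support of size at most $n/3$.*

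*Proof.* Lemma B.3, applied to a forest of stars, gives a support of size $O(\log n)$. The intersection of two supports of size at most $n/3$ is a support, because $\mathrm{Alt}(A)$ and $\mathrm{Alt}(B)$ generate $\mathrm{Alt}(A\cup B)$ when $|A\cap B|\ge3$. So there is a least such support $S$. By uniqueness, $H$ preserves $S$. The index of $H$ is then at least
$$\prod_h\binom n{|S\cap L_h|}\ge\binom n{|S|},$$
which forces $|S|\le2$. ∎

Finally, a *loop object* is an object $y$ with $\mathcal N_i(y)=\{(y,\dots,y)\}$ for all $i$. By induction on terms, $\psi(y)$ determines $F(y)$ for every injective $\psi$ evaluated on the initial coloring. Below, unspecified neighborhoods are empty and unspecified features are constant.

### B.2 The Weight Is Optimal (Theorem 5.1)

**The structure.** Choose a chain $A_1,\dots,A_b$ of $\phi^t$ of cost $wt$, listed from the inside out. Let $w_h$ be the cost of $A_1,\dots,A_h$, with $w_0=0$. Take layers $L_0,\dots,L_b$ of $n$ objects each, where $n$ is even. For $u\in L_h$ with $h\ge1$, define the neighborhood used by $A_h$ as follows.

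- If $A_h$ is pairwise, it is $L_{h-1}$.
- Otherwise it has one tuple for each $x\in L_{h-1}$. The tuple has $x$ in the position through which the chain continues, and a loop object $y_{xu}$ in all other positions.

This skeleton has size $N=\Theta(n^2)$.

An input is given by perfect matchings between consecutive layers and a bit $\beta$ for each of the $n$ resulting paths, with exactly half of the bits equal to 1. The bits appear as features only on $L_0$. The *status* of a pair $x\in L_{h-1}$, $u\in L_h$ says whether it is matched. It is the feature of the edge $(x,u)$ or of the object $y_{xu}$, respectively.

By induction, $A_h(u)$ determines $\beta(u)$ for $u\in L_h$: its unique entry with status "matched" reveals the bit of the partner of $u$. Hence $\phi^t(u)$ determines $\beta(u)$ on $L_b$.

**The invariant.** Suppose that $|V|,|E|<\binom n3$, and let $\Gamma=\prod_h\mathrm{Alt}(L_h)$. Let $S_v$ be the support of $H_v$ from Lemma B.4. For an edge $e=(v',v)$, the support of $H_e$ also supports $H_v$ and $H_{v'}$. Therefore
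$$|S_v\cup S_{v'}|\le2. \tag{2}$$

Define the *$r$-view* of a support as follows.

- The view of $\emptyset$ is empty.
- The view of $\{u\}$, with $u\in L_h$, is $\beta(u)$ if $w_h\le r$ and is empty otherwise.
- The view of a pair contains its status, if defined, and the bit of each member whose layer $h$ satisfies $w_h<r$.

We claim that $f_v^r$ depends only on the $r$-view of $S_v$. This holds for $r=0$, since $u\in L_0$ has support $\{u\}$ and $y_{xu}$ has support $\{x,u\}$.

For the induction step, apply Lemma B.1 with $K=\Gamma_{(S_v)}$. The message on $(v',v)$ is a function of the $r$-view of $S_{v'}$ and of the edge feature. That feature depends on the input only if $v'\in L_{h-1}$, $v\in L_h$ and $A_h$ is pairwise. We must show that the distribution of the message depends only on the $(r+1)$-view of $S_v$. By (2), there are three cases.

1. *$S_{v'}\subseteq S_v$.* The $(r+1)$-view of $S_v$ determines the message.
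2. *$S_v=\emptyset$.* The set $gS_{v'}$ is uniform within prescribed layers. Its bits and status have the same distribution for all inputs.
3. *$S_v=\{u\}$ and $S_v\cup S_{v'}=\{u,x\}$ with $x\ne u$.* Let $u\in L_h$. The joint distribution of $\beta(u)$, $\beta(gx)$ and the status of $\{u,gx\}$ depends only on $\beta(u)$. So we are done if $w_h\le r+1$.

   Suppose instead that $w_h>r+1$. Then the message can involve only bits from layers below $h$. It cannot involve both $\beta(gx)$ and the status. Otherwise $x\in L_{h-1}$, and either $S_{v'}$ is a pair and $w_{h-1}<r$, or $A_h$ is pairwise and $w_{h-1}\le r$. Both alternatives give $w_h\le r+1$. Finally, the bit alone and the status alone have distributions that do not depend on the input.

This proves the claim. For $r<w_b=wt$, the color of $u\in L_b$ is therefore the same for all inputs, while $\phi^t(u)$ is not. ∎

### B.3 The Depth Is Optimal (Theorem 5.2)

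**Equal power sums.** We use the classical pigeonhole solution of the Prouhet–Tarry–Escott problem [see Borwein and Ingalls, 1994]. Choose $m\ge5$ with $m=O(q^2\log q)$ and $2^m>(m+1)^{q(q+1)/2}$. The vector of power sums of degrees $0,\dots,q-1$ of a subset of $[m]$ takes at most $(m+1)^{q(q+1)/2}$ values. So two different subsets share this vector. Add three zeros to both. We obtain multisets $P\ne Q$ over $\{0,\dots,m\}$ with equal power sums of all degrees below $q$. Their common size $p$ satisfies $3\le p\le m+3$.

**The structure.** Take a tree of height $D=dt$ with $n_1=2m$ and $n_h=mp$ for $h\ge2$. A *labeling* $\tau$ gives each leaf a *type* in $\{00,01,10,11\}$ and each other node a type in $\{0,\dots,m\}$. The children of a node of type $i$ must have the multiset of types
$$i\cdot\{00,11\}+(m-i)\cdot\{01,10\}$$
if the node is on level 1, and
$$i\cdot P+(m-i)\cdot Q$$
if it is on a higher level. In both cases the multiset determines $i$. Labelings exist for every root type.

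Choose a chain $A_1,\dots,A_D$ of $\phi^t$, listed from the inside out, with $A_1$ non-pairwise if $\delta=1$. The inner nodes are objects. If $\delta=0$, each leaf is an object whose feature is its type. If $\delta=1$, each leaf $y$ is represented by two loop objects $y',y''$ that carry its two bits.

For a node on level $h$, the neighborhood used by $A_h$ has one tuple for each child $y$. This tuple is $(y',y'',\dots,y'')$ if $h=\delta=1$, and $(y,\dots,y)$ otherwise. The degree and size are as stated, and $W$ acts on the skeleton by automorphisms. By induction, $A_h$ determines the types on level $h$. Hence $\phi^t$ determines the type of the root.

**Lemma B.5.** *Let $S$ be closed, let $Z$ be a set of fewer than $q^k$ nodes on level $h$, and let $g$ be uniform in $W_{(S)}$. The distribution of $\tau\circ g$ on the subtrees rooted in $Z$ depends only on the types of the nodes of $S$ on levels at most $h+k$.*

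*Proof.* Reveal the independent permutations $\sigma_x$ from the root downwards. A node that has free children has at least $m>4$ of them on level 1, and at least $mp/2>m+1$ on higher levels. So two of them share a type. A uniform even permutation therefore produces a uniform arrangement of their types. Thus $\tau\circ g$ is generated as follows. It agrees with $\tau$ on $S$, and each node independently distributes the remaining types of its prescribed multiset uniformly among its free children.

Fix a target pattern on the subtrees rooted in $Z$. For a free node $x$, let $z_x$ count the nodes of $Z$ below it. Let $\theta_x(i)$ be the probability that its subtree matches the pattern, given that $x$ has type $i$. This function does not depend on $\tau$. We show that, on level $h+j$ with $j\ge1$,
$$\theta_x\text{ is a polynomial in } i \text{ of degree at most } z_x/q^{j-1}. \tag{3}$$

For $j=1$, we draw $z_x$ prescribed types without replacement from a multiset of fixed size. Its multiplicities are affine in $i$, so the probability is a product of $z_x$ affine functions. The rest of the pattern contributes a constant factor.

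For the step from $j$ to $j+1$, the value $\theta_x(i)$ is the average of $\prod_y\theta_y(\text{type of }y)$ over all arrangements of the types of the children $y$. This average is a symmetric polynomial of degree at most $z_x/q^{j-1}$ in these types. Write it as a linear combination of products of power sums, each product of at most that total degree. On $i\cdot P+(m-i)\cdot Q$, power sums of degree below $q$ are constant, and all others are affine in $i$. Each product has at most $z_x/q^j$ factors of the second kind. This proves (3).

The probability of the whole pattern is a product. One factor indicates whether $\tau$ matches the pattern on $S$, and involves only levels at most $h$. Each $x\in S$ contributes the probability of a match in the subtrees of its free children. There are three cases for this contribution.

- If $x$ has level at most $h+k$, it is determined by the types of $x$ and of its children in $S$.
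- If $x$ has level $h+k+1$, then by (3) it is a symmetric polynomial of degree at most $|Z|/q^{k-1}<q$ in the types of the free children. It is therefore determined by their power sums of degree below $q$. These equal fixed constants minus the power sums of the children in $S$, which lie on level $h+k$.
- If $x$ lies higher, then by (3) the functions $\theta_y$ of its free children are constant. ∎

**Proof of Theorem 5.2.** Suppose that $|V|<2^{q^k/10}$. By Lemma B.3, each $H_v\le W$ has a closed support $S_v$ with fewer than $q^k$ nodes on every level. For the root object we take $S_v=\{\text{root}\}$. If $v$ represents a leaf, then this leaf lies in $S_v$, because $W_{(S_v)}$ moves every free node.

We claim that, for $r\ge1$, the color $f_v^r$ depends only on the types in $S_v$ on levels at most
$$h_r=1-\delta+(r-1)k.$$
We use Lemma B.1 with $K=W_{(S_v)}$ throughout.

In the first round, only messages from leaves depend on $\tau$. If $\delta=0$, apply Lemma B.5 to a single leaf with $k=1$.

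If $\delta=1$, such a message reveals one bit of a leaf $gy$. For $y\in S_v$, this bit is determined by level 0 of $S_v$. Otherwise, let $x$ be the lowest ancestor of $y$ in $S_v$. Then $gy$ is uniform among the leaves in the subtrees of the free children of $x$. Below every node on level 1, each of the two bits equals 1 on exactly half of the leaves. So the revealed bit is uniform if $x$ has level at least 2. If $x$ has level 1, its distribution is determined by the leaves in $S_v$. This proves the claim for $r=1$.

Now assume the claim for $r$, where $h_r<D$. The message from $v'$ depends only on the subtrees rooted in level $h_r$ of $S_{v'}$. There are fewer than $q^k$ of these. Lemmas B.5 and B.1 give the claim for $r+1$.

The color of the root is thus independent of $\tau$ for $r=0$ and whenever $h_r<D$. Simulation requires $h_r\ge D$, which is equivalent to $r\ge T_k(t)$. ∎

### B.4 Layers Without Weak Simulation (Theorem 5.4)

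**Part 1.** Let $\Gamma=\mathrm{Alt}(n)$ and $|V|<\binom n3$. By Lemma B.4, each $H_v$ has a support $S_v$ of size at most 2. As inputs, take the adjacency matrices of 2-regular simple graphs on $[n]$. We claim that $f_v^r$ depends only on whether $S_v$ is an edge. This holds for $r=0$.

For the step, let $v'$ be an in-neighbor of $v$. Its message is constant unless $|S_{v'}|=2$. In that case, for uniform $g\in\Gamma_{(S_v)}$, the pair $gS_{v'}$ is uniform among the pairs that meet $S_v$ in $S_v\cap S_{v'}$. By 2-regularity, the number of edges among these pairs depends only on whether $S_v$ is an edge. Lemma B.1 completes the induction.

Now compare a disjoint union of triangles with an $n$-cycle, both containing the edge $\{1,2\}$. The object $(1,2)$ has the same WL colors in both. Its entry in the matrix product is 1 in the first and 0 in the second.

**Part 2.** There are $\eta>0$ and arbitrarily large cubic graphs $B$ on $n$ vertices in which every set $A$ of at most $n/2$ vertices has at least $\eta|A|$ outgoing edges [Hoory et al., 2006]. Consequently, for some $\varepsilon>0$, deleting any set $S$ of at most $\varepsilon n$ vertices leaves a component with more than $n/2$ vertices. Indeed, if $|S|\le n/4$ and there is no such component, then some union of components has size between $n/4$ and $n/2$. This forces $3|S|\ge\eta n/4$.

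The skeleton has objects $(x,a)$ for $x\in V(B)$ and $a\in[5]$, with $\mathcal N_1((x,a))=\{x\}\times[5]$. For each edge $xy$ and all $a,b\in[5]$, it has a *connector* object whose $\mathcal N_2$-neighbors are $(x,a)$ and $(y,b)$. The degree is 5 and $N=\Theta(n)$.

Let $Z_x\le\mathbb F_2^{E(B)}$ consist of the four vectors of even weight supported on the edges at $x$. Given $z\in\mathbb F_2^{E(B)}$ and bijections $\gamma_x:[5]\to Z_x\cup\{*\}$, define the input $F(z,\gamma)$ as follows. The object $(x,a)$ records whether $\gamma_x(a)=*$. The connector of $(x,a)$ and $(y,b)$ over $e=xy$ carries
$$\gamma_x(a)_e+\gamma_y(b)_e+z_e,$$
or $*$ if one of its neighbors is starred.

On a coloring of this form, the update gives every object the color $\sum_ez_e\in\mathbb F_2$. On other colorings it outputs 0. The parity is well defined and computable in linear time: choose one unstarred object for each $x$ and add the colors of the connectors between the chosen objects.

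The form can also be checked in linear time. After checking the stars, verify that each edge's $4\times4$ table is a sum of a row function and a column function. These functions are unique up to additive constants, which can be absorbed into $z$. Then verify at each $x$ that its three functions, after adding suitable constants, give a bijection onto $Z_x$. Both the form and the parity are invariant under isomorphisms, so the update is equivariant.

Let $\Gamma=\mathrm{Alt}(5)^{V(B)}$ and $|V|\le2^{\varepsilon n}$. Let $S_v$ be the set of $x$ whose factor is not contained in $H_v$. Lemma B.2 gives $|S_v|\le\varepsilon n$. Let $C_v$ be the large component of $B-S_v$, and let $K_v\le H_v$ be the product of the factors outside $S_v$.

Translation by $a\in Z_x$ is an even permutation of $Z_x\cup\{*\}$. It has the same effect on the input as adding $a$ to $z$. Identify edges with unit vectors. Translating along a path shows that $F(z+e,\gamma)$ and $F(z+e',\gamma)$ lie in the same $K_v$-orbit whenever $e$ and $e'$ both meet $C_v$.

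We claim that, for all $r$, $z$ and $\gamma$,
$$f_v^r(F(z+e,\gamma))=f_v^r(F(z,\gamma))\quad\text{whenever } e \text{ meets } C_v.$$
For $r=0$, only the connectors over $e$ change. For such a connector $v$, both ends of $e$ lie in $S_v$, so $e$ does not meet $C_v$.

For the step, let $v'$ be an in-neighbor of $v$. Both $C_v$ and $C_{v'}$ have more than $n/2$ vertices, so some edge $e'$ meets both. For uniform $g\in K_v$, the color $f_{v'}^r(F(z+e,\gamma)\circ g)$ has the same distribution as $f_{v'}^r(F(z+e',\gamma)\circ g)$. Composing with $g$ only changes $\gamma$. By induction, the latter color therefore equals $f_{v'}^r(F(z,\gamma)\circ g)$. Lemma B.1 proves the claim.

Since $z$ and $z+e$ have different parities, no object ever knows its updated color. ∎
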